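\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\Pop}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{Large Constant Mutation Strength Leads to Exponential Optimization Times
of Steady-State Lexicase Selection on OneMax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential Optimization Times of Lexicase Selection}
\institute{}
\maketitle

\begin{abstract}
We ask whether an evolutionary algorithm with lexicase selection can climb an
easy hill: OneMax, with one training case for each of the $C$ bits. We consider
a steady-state algorithm that replaces the oldest individual, uses no crossover,
and has population size $N\le C^a$. A constant fraction of the offspring are
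mutated at rate $\chi/C$, and the others are exact copies. Let the constant
$\chi$ be large enough in terms of $a$ and this fraction. We prove that an
individual failing at least a quarter of the cases is selected only $O(1)$ times
in expectation, all its copies included, whatever the rest of the population
looks like. Consequently, a randomly initialized run needs exponential time to
solve even $51\%$ of the cases. This holds when half of the offspring are copies,
a setting in which tournaments of size $7$ find the optimum in polynomial time
with a logarithmic population. For the generational algorithm with
$N\le C^{1/6}$ in which all offspring are mutated, we prove a nearly exponential
lower bound for mutation strengths from order $\log\log N$ up to $\ln C$.
\end{abstract}

\section{Introduction}

Lexicase selection~\cite{spector,uncompromising} chooses a parent by filtering
the population through the training cases in random order. It was designed for
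problems in which a solution must pass every case. An individual that solves a
case which its competitors fail receives a share of the selection events however
rare it is, and experiments show that this maintains and even restores
diversity~\cite{recovery}.

Helmuth, Lengler and La~Cava~\cite{source} proved that diversity makes a single
selection event cheap: with $N$ individuals and $C$ cases, the expected cost
falls from $O(N\cdot C)$ to $O(N+C)$. They closed by asking what diversity does
for the search itself, for example at local optima. A more basic question has to
be settled first. Does a population under lexicase selection make progress when
there are no local optima at all?

Existing theory says little about this. Selection probabilities have been
characterized~\cite{lacava} and shown to be hard to compute~\cite{dolson}. Jansen
and Zarges~\cite{jansen} analyzed a simple lexicase-based algorithm on a problem
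with two objectives. Shahbandegan and Dolson~\cite{contradictory}, building on an
ecological view~\cite{ecology}, identified parameter regions in which lexicase
selection fails on \emph{contradictory} objectives. In their model, a sufficiently
large population removes the difficulty.

The closest rigorous results concern Dynamic BinVal, where individuals are
compared lexicographically under a fresh random order of the bits in each
generation. There the $(1+1)$~EA needs exponential time above a constant mutation
strength~\cite{schaller,meier}. The $(\mu+1)$~EA uses this comparison to discard
the \emph{worst} individual, and near the optimum it tolerates any constant
mutation strength if $\mu$ is a large enough constant~\cite{riedi}. Lexicase
selection uses the same comparison to breed from the \emph{best} of all $N$
individuals, so one might expect a very strong selection pressure that grows with
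$N$. We show that this expectation is wrong.

\subsection{Our contributions}

We study OneMax with one training case per bit. The cases do not conflict, and the
optimum solves all of them. An offspring is a copy of its parent or, with constant
probability $u>0$, a mutant in which every bit is flipped with probability
$\chi/C$. There is no crossover, and no individual is protected from replacement.
\begin{enumerate}
\item For the steady-state algorithm that replaces the oldest individual, we prove
that \emph{lexicase selection abandons its parents} (Theorem~\ref{thm:tries}). Let
$N\le C^a$ and $480a/u\le\chi\le\ln C$. An individual that fails at least $C/4$
cases is selected $O(1)$ times in expectation during the entire run, counting the
selections of all its copies. The bound depends only on $a$ and $u$. It holds even
if the individual dominates the whole population at its birth.
\item We deduce that, above a constant mutation strength depending on $a$ and $u$,
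this algorithm needs $e^{\Omega(C)}$ steps to solve $51\%$ of the cases from a
random start (Theorem~\ref{thm:steady}). For $u=1/2$ and every constant $\chi$,
the same algorithm with tournament selection finds the optimum in polynomial time
once $N$ is a large enough multiple of $\log C$
(Proposition~\ref{prop:tournament}).
\item For the generational algorithm with $u=1$ and $N\le C^{1/6}$, we prove a
nearly exponential lower bound whenever $\chi$ lies between a constant multiple of
$\log\log N$ and $\ln C$ (Theorem~\ref{thm:generational}). Each selection event is
nevertheless fast. If the parents fail at least $C/4$ cases, mutation alone yields
the $O(N+C)$ bound of~\cite{source}, without a diversity assumption
(Proposition~\ref{prop:fast}).
\end{enumerate}
To our knowledge, these are the first such lower bounds for lexicase parent
selection in large populations on a problem without conflicting cases.

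The usual tool for such bounds is Lehre's negative drift theorem for
populations~\cite{lehre}. It needs a bound on the reproductive rate, whereas
lexicase selection may pick one individual with probability one. In the presence
of copies, a constant reproductive rate would not suffice either, as tournament
selection shows. We prove instead that a parent is displaced by its own
descendants.

\section{Preliminaries}

\subsection{Lexicase Selection}

Each individual carries a vector $x\in\{0,1\}^C$, which we identify with it when
no confusion arises. Its loss on case $c$ is $x_c$. It \emph{solves} $c$ if
$x_c=0$ and \emph{fails} $c$ otherwise. We write $|x|$ for its number of errors.

A selection event starts with the whole population as the pool and reads the cases
in uniformly random order. On each case it keeps the pool members with the
smallest loss. We generate the order by reading each case at an independent
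exponentially distributed time of mean one. We say that $y$ \emph{beats} $x$ if
$y$ solves the first case on which they differ. The selected individual is beaten
by nobody, and ties between duplicates are broken by independent random
priorities. We use two simple facts.
\begin{description}
\item[(F1)] The winner is the minimum of a total order. For fixed times and
priorities, deleting other individuals does not change it.
\item[(F2)] Condition on the cases read up to a fixed time, and let $U$ be a
nonempty set of unread cases. The order within $U$ is uniform. It is independent
of the first reading time in $U$ and the reading times outside $U$, taken
together.
\end{description}

\subsection{The Evolutionary Algorithms}

An offspring is created from a selected parent by \emph{mutation} with probability
$u$ and by \emph{reproduction} otherwise. Mutation flips each bit independently
with probability $\chi/C$, and its result is called a \emph{mutant}. Reproduction
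flips nothing. The set of flipped bits is the \emph{mask} of the offspring. The
\emph{clone line} of an individual consists of itself and all descendants obtained
from it by reproduction only.

In each \emph{step}, the \emph{steady-state algorithm} selects one parent, adds
one offspring and deletes the oldest individual. Thus each offspring can be
selected in exactly the $N$ steps after its birth. (With tournament selection,
this scheme is known as regularized evolution~\cite{real}.) The \emph{generational
algorithm} creates $N$ offspring independently, and they replace the population.
Unless stated otherwise, both algorithms use lexicase selection and start with $N$
uniformly random individuals. Asymptotic statements refer to $C\to\infty$, and we
assume throughout that $C$ is large in terms of the constants involved.

\section{Theoretical Result: Steady-State Lexicase Selection Abandons Its Parents}

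\subsection{Preliminaries}

Besides the Chernoff and Hoeffding bounds, we use the maximal inequality for
averages, which is Doob's inequality for a backward martingale. If
$X_1,X_2,\dots$ are i.i.d.\ and nonnegative and $\lambda>0$, then
\begin{equation}\label{eq:maximal}
\Pr[\exists j: X_1+\dots+X_j>\lambda j]\le E[X_1]/\lambda .
\end{equation}
For $\delta\in(0,1/4]$ we define
\[
h=\frac{(1-\delta)C}{2},\qquad
\theta=\frac12\ln\frac{1+\delta}{1-\delta}\ge\delta,\qquad
f(x)=e^{\theta(h-|x|)}.
\]

\begin{lemma}\label{lem:mutation}
If $\chi\le C/2$ and $y$ is a mutant of $x$, then
$E[f(y)]\le e^{-\delta^2\chi/2}\max\{f(x),1\}$.
\end{lemma}
\begin{proof}
With $k=|x|$ and $\rho=\chi/C$ we have
\[
E[f(y)]=e^{\theta(h-k)}\bigl(1+\rho(e^\theta-1)\bigr)^k
\bigl(1+\rho(e^{-\theta}-1)\bigr)^{C-k}.
\]
For real $k\le h$, the product of the last two factors is at most
\[
\exp\Bigl(\chi\bigl(\tfrac{1-\delta}2e^\theta+\tfrac{1+\delta}2e^{-\theta}-1\bigr)\Bigr)
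=e^{\chi(\sqrt{1-\delta^2}-1)}\le e^{-\delta^2\chi/2}.
\]
Since $\rho\le1/2$, the expression for $E[f(y)]$ is non-increasing in $k$. So the
bound at $k=h$ also covers $k>h$.
\end{proof}

\subsection{Main Theorems}

\begin{theorem}\label{thm:tries}
For every integer $a\ge1$ and every $u\in(0,1]$ there is a constant $K$ such that
the following holds for $N\le C^a$ and $480a/u\le\chi\le\ln C$. Start the
steady-state algorithm in an arbitrary population, and let $x$ be a member with
$|x|\ge C/4$. Then the expected number of steps in which a member of the clone
line of $x$ is selected is at most $K$.
\end{theorem}

\begin{theorem}\label{thm:steady}
For every integer $a\ge1$, every $u\in(0,1]$ and every $\delta\in(0,1/4]$ there is
a constant $\chi_0$ such that the following holds for $N\le C^a$ and
$\chi_0\le\chi\le\ln C$. The probability that the steady-state algorithm
encounters an individual with at most $(1/2-\delta)C$ errors within $T$ steps is
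at most
\[
(N+2T)\,e^{-\delta^2C/2}.
\]
\end{theorem}

Both theorems rest on the following lemma, which we prove in
Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:tries} on $N$ and $\chi$, there are
constants $J$ and $q>0$, depending only on $a$ and $u$, with the following
property. In an arbitrary population, let $\mathcal X$ be a set of individuals
that all have the same vector $x$, where $|x|\ge C/4$. With probability at least
$q$, the next $N$ steps contain at most $J$ selections from $\mathcal X$, and each
of them is followed by mutation.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:tries}]
Divide the run into attempts. At the start of an attempt, let $\mathcal X$ be the
living members of the clone line. The attempt fails, and the next one begins, as
soon as a selection from $\mathcal X$ is followed by reproduction or is the
$(J+1)$-st of the attempt. If $N$ steps pass without failure, the clone line is
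extinct. By Lemma~\ref{lem:key}, this happens with probability at least $q$
whatever the past. An attempt contains at most $J+1$ selections of the line, so
$K=(J+1)/q$ suffices.
\end{proof}

The step from here to Theorem~\ref{thm:steady} is a family tree argument in the
style of~\cite{witt,lehre}. The difference is that every clone line is contracted
to a single node.

\begin{proof}[of Theorem~\ref{thm:steady}]
Choose $\chi_0\ge480a/u$ with $Ke^{-\delta^2\chi_0/2}\le1/2$. By Hoeffding's
bound, all initial individuals have more than $h$ errors, except with probability
at most $Ne^{-\delta^2C/2}$. Fix such an initial population.

Call $y$ \emph{intermediate} if $(1/2-\delta)C<|y|\le h$. Let $\mathcal G_1$ be
the set of mutants that are born in the first $T$ steps and whose parent has more
than $h$ errors. Let $\mathcal G_{j+1}$ be the set of mutants whose parent lies in
the clone line of an intermediate member of $\mathcal G_j$. Put
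$\Psi_j=E[\sum_{y\in\mathcal G_j}f(y)]$.

Lemma~\ref{lem:mutation} gives $\Psi_1\le T$. Membership in $\mathcal G_j$ is
decided at birth, and an intermediate $y$ satisfies $|y|\ge C/4$ and $f(y)\ge1$.
We apply Theorem~\ref{thm:tries} directly after the birth of $y$, and
Lemma~\ref{lem:mutation} at each selection of its clone line. This gives
$\Psi_{j+1}\le Ke^{-\delta^2\chi/2}\Psi_j\le\Psi_j/2$, and hence
$\sum_j\Psi_j\le2T$.

Suppose that the first individual $y$ with $|y|\le(1/2-\delta)C$ is born within
$T$ steps. Following its ancestry back to the last ancestor with more than $h$
errors shows that $y$ lies in some $\mathcal G_j$. Since
$f(y)\ge e^{\theta\delta C/2}\ge e^{\delta^2C/2}$, Markov's inequality completes
the proof.
\end{proof}

\subsection{A Parent Is Displaced by Its Descendants}\label{sec:key}

We now prove Lemma~\ref{lem:key}. The idea is that each child of $x$ founds a
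branch of descendants, and $x$ can only be selected again if no branch beats it.
A branch with $s$ members spares $x$ with probability $s^{-\Omega(1)}$. With $J$
branches, the small ones are selected $s^{\Omega(J)}$ times as often as $x$. The
reciprocals of these ratios are summable in $s$, so the branches are likely to
keep growing without $x$ ever being selected again. The main obstacle is that a
large population may contain other individuals that solve the same new cases as a
branch and take away its selections. Lemma~\ref{lem:blocked} deals with this.

\subsubsection{Setup.}
Put
\[
r=4(a+1),\quad \gamma=u/128,\quad S=\lfloor C^{1/5}\rfloor,\quad
\tau=C^{-1/2},\quad \zeta=C^{-a-1}.
\]
For an integer $d$, let $J=2r+d$ and $\psi(j)=256J(j+1)^{1-\gamma d}$. We fix a
constant $d$ so large that
\begin{equation}\label{eq:d}
\gamma d\ge5(a+1)\qquad\text{and}\qquad J\sum\nolimits_{j\ge1}\psi(j)\le1/4 .
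\end{equation}
Call a case \emph{good} if $x$ fails it and \emph{bad} otherwise, according to the
effect of flipping it in $x$.

Number the next steps $1,\dots,N$. For $i\le J$, \emph{branch $i$} consists of the
offspring of the $i$-th selection from $\mathcal X$ and all its descendants. No
member of a branch is deleted during these steps.

For each branch we draw in advance an infinite \emph{stack} of independent
entries. An entry specifies the operator (mutation or reproduction) and the mask.
The $j$-th member of the branch, in order of birth, uses the $j$-th entry. An
offspring outside the branches uses a separate entry drawn for its step. This does
not change the law of the process, because the next entry is always chosen without
looking at unused entries.

An entry is \emph{useful} if it is a mutation whose mask has at least $\chi/8$
good cases. By Chernoff's bound, this has probability at least
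$u(1-e^{-\chi/32})\ge3u/4$. A stack is \emph{regular} if, for every $j\ge1$, at
least $uj/2$ of its first $j$ entries are useful and its first $j$ masks have
total size at most $8\chi j$. In particular, the first entry of a regular stack is
useful. By~\eqref{eq:maximal}, the two conditions fail with probabilities at most
$(1-3u/4)/(1-u/2)\le1-u/4$ and $u/8$. So a stack is regular with probability at
least $u/8$.

Let $\Reg$ be the event that all $J$ stacks are regular and that the $JS$ masks in
their first $S$ entries are pairwise disjoint. Two masks intersect with
probability at most $\chi^2/C$. Therefore
\begin{equation}\label{eq:R}
\Pr[\Reg]\ge(u/8)^J-o(1).
\end{equation}

Our first lemma uses the classical independence of records~\cite{renyi}.

\begin{lemma}\label{lem:records}
Assume $\Reg$, and consider a selection event in which a branch has at least $j$
members, where $1\le j\le S$. There is an event of probability at most
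$(j+1)^{-\gamma}$ that depends only on the order of the cases in the first $j$
masks of the branch and that holds whenever no member of the branch beats $x$.
\end{lemma}
\begin{proof}
Let $U_l$ be the union of the first $l$ masks. Let $A_l$ be the event that the
earliest case of $U_l$ is a good case of the $l$-th mask. The $l$-th member agrees
with $x$ outside $U_l$, and by disjointness it solves the good cases of its own
mask. So it beats $x$ if $A_l$ holds.

The events $A_{l+1},\dots,A_j$ are invariant under permuting the reading times
within $U_l$. Hence $A_1,\dots,A_j$ are independent. If entry $l$ is useful, then
$\Pr[A_l]\ge(\chi/8)/(8\chi l)=1/(64l)$. Let $n_l\ge ul/2$ be the number of useful
entries among the first $l$. Summation by parts gives
\[
\sum_{l\le j\text{ useful}}\frac1l
=\frac{n_j}{j}+\sum_{l<j}\frac{n_l}{l(l+1)}\ge\frac u2\ln(j+1).
\]
So the probability that no $A_l$ holds is at most $(j+1)^{-u/128}$.
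\end{proof}

\subsubsection{Blocked cases.}
Consider the state before some step, and a branch $i$ that has between $1$ and $S$
members. Let $G_i$ and $B_i$ be the sets of good and bad cases in the masks of its
members. Let $\Pop_i$ be the population without branch $i$.

For a fresh selection event, let $H_i(t)$ be the set of good cases solved by some
member of $\Pop_i$ that agrees with $x$ on all cases read by time $t$. Let $Z_i$
consist of $H_i(\tau)$ and all cases read by time $\tau$. Let $W_i$ be the event
that
\begin{itemize}
\item no member of $\Pop_i$ beats $x$,
\item no case of $B_i$ is read by time $\tau$, and
\item $|Z_i|\le2C^{3/4}$.
\end{itemize}
A case $c$ is \emph{blocked} for branch $i$ if
$\Pr[W_i\text{ and }c\in Z_i]>\Pr[W_i]/2$. Summing over $c$ shows that at most
$4C^{3/4}$ cases are blocked. The set of blocked cases is a function of $x$, $B_i$
and $\Pop_i$ alone.

We call the state \emph{open} if, for every branch $i$ with between $1$ and $S$
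members, at most half of $G_i$ is blocked. The rest of the population is not
independent of $G_i$. However, a branch influences it only through the steps at
which the branch gives birth, and these carry too little information to locate
$G_i$.

\begin{lemma}\label{lem:blocked}
The probability that $\Reg$ holds and the state before one of the $N$ steps is not
open is $o(1)$.
\end{lemma}
\begin{proof}
Fix $i$. Condition on the reading times and priorities of all $N$ steps and on all
entries outside stack $i$. For each entry of stack $i$, also condition on its
operator, its bad cases and the \emph{number} of its good cases. These data
determine whether stack $i$ is regular, and we may assume that it is. The good
parts of its masks remain independent, uniformly random sets of the prescribed
sizes.

Fix a step $t$ and a set $I\subseteq\{1,\dots,t-1\}$ of size $j$, where
$1\le j\le S$. Suppose that the births in branch $i$ before step $t$ occur exactly
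at the steps in $I$. We claim that $I$ and the conditioned data determine all
individuals outside branch $i$ born before step $t$, together with their ancestry.
This follows by induction over the steps. At a step outside $I$, the winner is not
in branch $i$, so by (F1) it is the winner among the individuals outside branch
$i$. The entry used at this step is determined as well, since the first step of
$I$ is a selection from $\mathcal X$ and the other steps of $I$ are not.

Hence, if the births occur at $I$, the blocked cases before step $t$ form a set
$X(t,I)$ that is determined by the conditioned data. It contains at most a fraction
$16C^{-1/4}$ of the good cases. The first $j$ masks of stack $i$ contain
$g\ge u\chi j/16$ good cases, counted with multiplicity. The probability that more
than half of them lie in the fixed set $X(t,I)$ is at most
\[
2^g\bigl(16C^{-1/4}\bigr)^{g/2}\le C^{-g/10}\le C^{-u\chi j/160}\le C^{-3aj}.
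\]
There are $J$ choices of $i$, at most $C^a$ choices of $t$, and at most $C^{aj}$
choices of $I$ of size $j$. The union bound gives
$J\sum_{j\ge1}C^{a-2aj}=o(1)$.
\end{proof}

\subsubsection{Comparing the parent with the small branches.}
When all $J$ branches exist, call the $r$ branches with the fewest members
\emph{small}, breaking ties by index, and call the others \emph{large}. Let $s$ be
the largest size of a small branch. Let $P_0$ and $P_i$ be the probabilities that
the next selection picks a member of $\mathcal X$ and of branch $i$, respectively.

\begin{lemma}\label{lem:race}
Assume $\Reg$. In every open state in which all $J$ branches exist,
\[
P_0\le\psi(s)\sum_{i\text{ small}}P_i+(5r+1)\zeta .
\]
\end{lemma}
\begin{proof}
If $s\ge S$, we apply Lemma~\ref{lem:records} with $j=S$ to $d$ large branches.
The masks involved are disjoint, so the $d$ events are independent.
By~\eqref{eq:d}, $P_0\le(S+1)^{-\gamma d}\le\zeta$.

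Now let $s<S$. The \emph{core} of a branch is the union of the masks of its first
$s$ members, or of all its members if it has fewer. Altogether there are at most
$8\chi Js\le C^{1/4}$ core cases. Let $F$ be the event that at least $r$ of them
are read by time $\tau$. Then $\Pr[F]\le(C^{1/4}\tau)^r=\zeta$.

Let $i$ be small. The set $H_i(t)$ consists of unread cases and shrinks with $t$.
As soon as one of its cases is read, a member of $\Pop_i$ beats $x$, and this
happens at rate $|H_i(t)|$. So the probability that no member of $\Pop_i$ beats
$x$ and $|H_i(\tau)|>C^{3/4}$ is at most $\exp(-C^{3/4}\tau)=\exp(-C^{1/4})$. The
probability that more than $C^{3/4}$ cases are read by time $\tau$ is at most
$(eC^{-1/4})^{C^{3/4}}$. These two bounds sum to less than $\zeta$. Outside $F$,
at least one of the $r$ small branches has no core case read by time $\tau$.
Therefore
\begin{equation}\label{eq:P0}
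P_0\le\sum_{i\text{ small}}\Pr[W_i]+(r+1)\zeta .
\end{equation}

Fix a small branch $i$. Condition on a history up to time $\tau$ in which $F$ does
not occur, no case of $B_i$ is read, and $|Z_i|\le2C^{3/4}$. There are $r+d$ large
branches, so we can choose $d$ of them whose cores are entirely unread. Let
$G=G_i\setminus Z_i$, and let $U$ be the union of $G$, $B_i$ and these $d$ cores.
Let $\sigma>\tau$ be the first reading time in $U$. Let $Y$ be the event that no
member of $\Pop_i$ beats $x$ on the cases read strictly before $\sigma$, and let
$\pi$ be its conditional probability. By (F2), $Y$ is independent of the order
within $U$. We use this twice.

First, if no member of $\Pop_i$ beats $x$, then $Y$ holds, and so do the events of
Lemma~\ref{lem:records} for the $d$ chosen branches. Thus $W_i$ has conditional
probability at most $\pi(s+1)^{-\gamma d}$.

Second, suppose that $Y$ holds and that the first case of $U$ is some $c\in G$.
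Let $v$ be the member of branch $i$ whose mask contains $c$. No case of $B_i$ is
read before $c$. So $v$ is at least as good as $x$ on every earlier case, and $v$
solves $c$. Consider any $w\in\Pop_i$. Since $Y$ holds, either $x$ beats $w$ on a
case before $c$, or $w$ agrees with $x$ on all cases before $c$. In the second
situation $w$ fails $c$, because $c\notin H_i(\tau)$. In both situations $v$ beats
$w$. Hence the winner lies in branch $i$ with conditional probability at least
$\pi|G|/|U|\ge\pi|G|/(8\chi Js)$.

Combining the two estimates and averaging over these histories yields
\[
P_i\ge\frac{(s+1)^{\gamma d}}{8\chi Js}\,
E\bigl[\,|G_i\setminus Z_i|\cdot\mathbf 1_{W_i\setminus F}\bigr]
\ge\frac{(s+1)^{\gamma d}}{8\chi Js}\,|G_i|\Bigl(\frac{\Pr[W_i]}4-\zeta\Bigr).
\]
The last step uses that at least half of $G_i$ is not blocked. Since
$|G_i|\ge\chi/8$, we obtain $\Pr[W_i]\le\psi(s)P_i+4\zeta$. Inserting this
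into~\eqref{eq:P0} proves the lemma.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:key}]
Condition on stacks that satisfy $\Reg$. Call a step \emph{critical} if the state
before it is open and there have been exactly $J$ selections from $\mathcal X$ so
far. At a critical step we pay $\psi(s)$ if a member of a small branch is
selected. By Lemma~\ref{lem:race}, the probability that some critical step selects
from $\mathcal X$ is at most the expected total payment plus $N(5r+1)\zeta=o(1)$.

Whenever we pay, some branch grows from a size $j\le s$ to size $j+1$, and the
payment is at most $\psi(j)$. This happens at most once for each branch and each
$j$. By~\eqref{eq:d}, the total payment is at most $1/4$.

Together with~\eqref{eq:R} and Lemma~\ref{lem:blocked}, this shows that with
probability at least $\frac34(u/8)^J-o(1)$, the event $\Reg$ holds and there is no
$(J+1)$-st selection from $\mathcal X$. Under $\Reg$, the first $J$ selections are
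followed by mutation. So $q=\frac12(u/8)^J$ suffices.
\end{proof}

\subsection{Comparison with Tournament Selection}

The next result shows that the failure is caused by the selection method. A
tournament of size $7$ samples seven individuals with replacement and returns one
with the fewest errors. The proof is a simple level-based argument in the spirit
of~\cite{level}.

\begin{proposition}\label{prop:tournament}
Let $u=1/2$, let $\chi>0$ and $a$ be constants, and let $N$ be even with
$4000\ln C\le N\le C^a$. With probability $1-o(1)$, the steady-state algorithm
with tournaments of size $7$ finds the optimum within $C^3N$ steps.
\end{proposition}
\begin{proof}
Split time into blocks of $N/2$ steps. The individuals born in one block are
present throughout the next. Suppose that at least $z$ of them have at most $j$
errors, where $z\le N/20$. Each step of the next block then copies an individual
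with at most $j$ errors with probability at least
$\frac12(1-(1-z/N)^7)\ge3z/N$. By Chernoff's bound, the next block produces at
least $5z/4$ such individuals with probability at least $1-e^{-z/48}$.

Define the \emph{level} as the least $j$ such that the last block produced at
least $N/20$ individuals with at most $j$ errors. The probability that the level
increases during $2C^3$ blocks is at most $2C^3e^{-N/960}=o(1)$. At level
$j\ge1$, a tournament returns an individual with at most $j$ errors with
probability at least $0.3$. So the next block creates an individual with fewer
than $j$ errors with probability $\Omega(1/C)$. After that, the level drops below
$j$ within $O(\log N)$ blocks with probability at least
$\prod_{k\ge0}(1-e^{-(5/4)^k/48})$, which is a positive constant. Thus each period
of $O(\log C)$ blocks lowers a positive level with probability $\Omega(1/C)$. By
Chernoff's bound, level $0$ is reached within $2C^3$ blocks with probability
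$1-o(1)$.
\end{proof}

\section{Theoretical Result: The Generational Algorithm}

Theorem~\ref{thm:tries} is false for the generational algorithm, where one
individual can be the parent of a whole generation. Extreme events of this kind
are known as hyperselection~\cite{hyper}. We show instead that close relatives
have comparable selection probabilities, which limits the effect of selection
within a family.

\begin{theorem}\label{thm:generational}
For every $\delta\in(0,1/4]$ there is a constant $K'$ such that the following
holds for $u=1$, $16\le N\le C^{1/6}$ and $K'\ln\ln N\le\chi\le\ln C$. The
probability that the generational algorithm encounters an individual with at most
$(1/2-\delta)C$ errors within $T$ generations is at most
\[
Ne^{-\delta^2C/2}+2T^2\exp\Bigl(-\frac{\delta C}{240\ln^2C}\Bigr).
\]
\end{theorem}

For comparison, let $N=\lfloor C^{1/6}\rfloor$ and $1\le\chi\le(\ln C)/7$, and
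always select an individual with the fewest errors. A generation then contains no
exact copy of its parent only with probability $\exp(-\Omega(C^{1/42}))$, and it
contains an improvement with probability at least $C^{-2}$. So this algorithm
finds the optimum in polynomial time with high probability, at mutation strengths
up to order $\log N$.

Put $b=\ln N+\chi\le2\ln C$, $\ell=\lceil b\rceil$ and $h'=h-\delta C/6$. Since
$\chi\ge K'$ and $b\le e^{\chi/K'}+\chi$, we can choose $K'$ so that $b$ exceeds
any given constant and
\begin{equation}\label{eq:K}
16b\ell\,e^{-\delta^2\chi/2}\le e^{-3}.
\end{equation}

\begin{lemma}\label{lem:epoch}
Under the assumptions of Theorem~\ref{thm:generational}, suppose that the smallest
number of errors in the population is $X\in[C/4,h']$. With probability at least
$1-e^{-b/2}-C^{-1/7}$, all individuals have more than $X$ errors $\ell$
generations later.
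\end{lemma}
\begin{proof}
Call the current individuals \emph{founders}, and call the descendants of a
founder in a given generation its \emph{family}. Let $F_t$ be the union of all
masks of generations $1,\dots,t$. A selection event on generation $t$ is
\emph{clean} if any two founders that differ somewhere in $F_t$ also differ on a
case that is read before all of $F_t$. Generation $t\ge1$ is \emph{typical} if
\begin{itemize}
\item[(a)] each of its masks has size at most $4b$ and is disjoint from all other
masks of generations $1,\dots,t$;
\item[(b)] in every family with at least $16b$ members, at least half of the
members have a mask containing a case that the founder fails;
\item[(c)] all selection events that created it were clean.
\end{itemize}

We first bound the probability that one of the $\ell$ generations is not typical.
A mask $m$ satisfies $E[e^{|m|}]\le e^{2\chi}$. So (a) fails with probability at
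most $\ell e^{-2b}+(N\ell\chi)^2/C$. A mask contains a case that the founder fails
with probability at least $1-e^{-\chi/4}\ge3/4$. By Hoeffding's bound, (b) fails
with probability at most $N\ell e^{-2b}\le\ell e^{-b}$.

For (c), consider two founders that differ on a set $D$, and suppose that
$j=|D\cap F_t|\ge1$. They violate cleanness with probability
$|F_t|/(|F_t|+|D|-j)\le|F_t|\,j/|D|$. We have $E[j]\le|D|N\ell\chi/C$, and
$|F_t|\le4bN\ell$ under (a). Summing over at most $N^2$ pairs and $N\ell$ events,
the probability that (a) holds throughout and (c) fails is at most
$4b\chi N^5\ell^3/C$. Altogether, all $\ell$ generations are typical except with
probability at most $2\ell e^{-b}+C^{-1/7}$.

Now suppose that generations $1,\dots,t$ are typical. Let $p(y)$ be the
probability that a selection event on generation $t$ is clean and selects $y$. Let
$y\ne z$ belong to the same family, and let the mask of $z$ contain a case $g$
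that the founder fails. By (a), $y$ and $z$ differ on a set $D\subseteq F_t$ with
$g\in D$ and $|D|\le8b\ell$. We claim that
\begin{equation}\label{eq:relatives}
p(y)\le8b\ell\,p(z).
\end{equation}

Take a clean order in which $y$ is unbeaten, and exchange $g$ with the first case
of $D$. This permutes only cases of $F_t$, so the new order is clean. When $g$ is
read in the new order, $y$ and $z$ are both in the pool, and $z$ solves $g$.
Suppose that some $w\ne z$ also solves $g$. By (a), so does the founder of $w$.
The founders of $w$ and $y$ then differ on $g$, and by cleanness they differ on a
case read before all of $F_t$. No mask contains that case, so $w$ and $y$ differ
on it too, and $w$ is not in the pool. Hence $z$ is selected in the new order.
Each new order arises from at most $|D|$ old orders, which
proves~\eqref{eq:relatives}.

By (b) and~\eqref{eq:relatives}, every member $y$ of a family $A$ satisfies
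\begin{equation}\label{eq:share}
p(y)\le\frac{16b\ell}{|A|}\sum_{z\in A}p(z).
\end{equation}
For $|A|<16b$, and in particular for $t=0$, this holds trivially.

In typical generations, only founders $v$ with $|v|\le X+4b\ell$ can have a
descendant with at most $X$ errors. Fix such a founder. Its descendants in typical
generations have at most $X+8b\ell\le h$ errors. Let $Q_t$ be the average of $f$
over its family in generation $t$. We set $Q_t=0$ if the family is empty or one of
the generations $1,\dots,t$ is not typical.

Condition on generation $t$ and on which selection events are clean and select a
member of the family. The parents chosen in these events have distribution
proportional to $p$. By~\eqref{eq:share}, Lemma~\ref{lem:mutation}
and~\eqref{eq:K}, we get $E[Q_{t+1}]\le e^{-3}E[Q_t]$.

If all generations are typical and the final family has a member with at most
$X\le|v|$ errors, then $Q_\ell\ge f(v)/N=Q_0/N$. By Markov's inequality, this has
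probability at most $Ne^{-3\ell}$. The sum over all founders is at most
$N^2e^{-3b}\le e^{-b}$. The lemma follows because
$(2\ell+1)e^{-b}\le e^{-b/2}$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:generational}]
As before, at the cost of the term $Ne^{-\delta^2C/2}$ we may assume that all
initial individuals have more than $h$ errors. Split the run into epochs of $\ell$
generations, and let $X_k$ be the smallest number of errors after $k$ epochs.

Within an epoch, the smallest number of errors falls by at most $V$, the sum over
its generations of the largest mask size. This variable is independent of earlier
epochs. Put $\lambda=1/(20b^2)$. The largest mask size $m^*$ of one generation
satisfies $E[e^{m^*}]\le Ne^{2\chi}\le e^{2b}$. By Jensen's inequality,
$E[e^{2\lambda V}]\le e^{4\lambda b\ell}\le2$.

Let $\Phi_k=e^{\lambda(h'-X_k)}$ as long as no individual with at most
$(1/2-\delta)C$ errors has appeared, and let $\Phi_k=0$ afterwards. If $\Phi_k>0$
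and $X_k\le h'$, then Lemma~\ref{lem:epoch} and the Cauchy--Schwarz inequality
bound the conditional expectation of $\Phi_{k+1}$ by
\[
\Phi_k\Bigl(e^{-\lambda}+\sqrt{2(e^{-b/2}+C^{-1/7})}\Bigr)\le\Phi_k .
\]
Here we used that $b$ is large and at most $2\ln C$. If $X_k>h'$, the conditional
expectation is at most $2$. Hence $E[\Phi_k]\le2k+1$.

If the first individual with at most $(1/2-\delta)C=h'-\delta C/3$ errors appears
in epoch $k+1$, then $\Phi_ke^{\lambda V}\ge e^{\lambda\delta C/3}$. This has
probability at most $(4k+2)e^{-\lambda\delta C/3}$. We sum over $0\le k<T$ and use
$\lambda\ge1/(80\ln^2C)$.
\end{proof}

While the run stagnates, its selection events are cheap. As in~\cite{source}, we
count evaluations, that is, lookups of the loss of one individual on one case.

\begin{proposition}\label{prop:fast}
Take any $N$ parents with at least $C/4$ errors each, and mutate them
independently with $1\le\chi\le C/2$. One selection event on the offspring uses
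$O(N+C)$ evaluations, in expectation over the mutations and the order of the
cases.
\end{proposition}
\begin{proof}
We keep duplicates, which can only increase the cost, and reveal a bit of a mask
only when it is evaluated. Let $\rho=\chi/C$. Give a pool of size $m$ the
potential $m+1/\rho$ if $m\ge2$, and $0$ if $m=1$. Suppose that $m\ge2$ and that
$k$ pool members have a parent that fails the next case.
\begin{itemize}
\item If $k<m$, each of them is removed with probability at least
$(1-\rho)^2\ge1/4$.
\item If $k=m>1/\rho$, each is removed with probability
$(1-\rho)(1-(1-\rho)^{m-1})\ge1/8$.
\item If $k=m\le1/\rho$, exactly one survives with probability
$m\rho(1-\rho)^{m-1}\ge m\rho/e$.
\end{itemize}
In each situation the potential drops by at least $k/8$ in expectation. So the
expected number of evaluations on cases failed by the parent is at most $8(N+C)$.

For one offspring, let $R$ be the largest $t$ such that its parent fails fewer
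than $t/8$ of the first $t$ cases, and let $R=0$ if there is no such $t$.
Hoeffding's bound for sampling without replacement gives
$E[R]\le\sum_tte^{-t/32}=O(1)$. The offspring is evaluated on an initial segment
of the order. The length of this segment is at most $R$ plus eight times the
number of its cases that the parent fails. Summing over the offspring proves the
claim.
\end{proof}

Proposition~\ref{prop:fast} applies even when all parents are identical. For
polynomial $N$, $\chi\le\ln C$ and constant $\eps>0$, the offspring then have the
largest possible $\eps$-Cluster Similarity with high probability, and the bound
of~\cite{source} gives only $O(N\cdot C)$.

\section{Discussion}

Under selection by total error, a harmful mutation costs one wasted offspring, and
the parent can try again. Under lexicase selection, a harmful mutation that
happens to solve one new case creates a competitor. The competitor takes selection
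events from its parent, and its own offspring take more. Copies do not protect the
parent, because lexicase selection ignores how often a phenotype occurs. So the
rule that gives rare phenotypes their share also leaves a good parent with only a
bounded number of tries in the setting of Theorem~\ref{thm:tries}. If a mutation
changes many cases, that is too few.

In terms of phenotypes, $\chi$ is the average number of training cases whose
outcome is changed by one mutation. In genetic programming, a single edit can
change many outcomes, so large values of $\chi$ are natural. Our model assumes
that these changes are independent and uniformly placed, and real variation
operators need not behave in this way.

The results have further limits. They are asymptotic, the constant $\chi_0$ from
our proof is very large, and we claim nothing for $\chi=1$. The lower bounds
concern the region far from the optimum. They do not cover crossover, or
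replacement rules that keep the individual with the smallest total error. For the
generational algorithm, which is the more common one in practice, we did not
obtain a constant threshold, and Theorem~\ref{thm:generational} covers neither
reproduction nor populations larger than $C^{1/6}$.

\section{Conclusions}

A cheap selection event does not imply an efficient search. For any polynomial
bound on the population size and a sufficiently large constant mutation strength,
steady-state lexicase selection with oldest-first replacement breeds from an
individual far from the optimum only a constant number of times in expectation. It
therefore needs exponential time on OneMax, in a setting where tournament
selection is polynomial.

Three questions remain. Does the generational algorithm also fail at a constant
mutation strength? Is there a constant below which lexicase selection optimizes
OneMax in polynomial time for all sufficiently large polynomial population sizes?
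Finally, the mutants that displace a parent together solve many cases that the
parent fails, and crossover could collect these gains. A proof that it does would
give a positive answer, on OneMax, to the question about diversity and crossover
raised in~\cite{source}.

\end{document}
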